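# Portfolio optimization with advance knowledge of default dates: the least gain of an insider

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an insider who knows in advance when prices will jump. The horizon is finite, the prices are finitely many positive semimartingales, and positions are restricted to a polyhedron containing the long-only portfolios. The jumps in question, possibly infinitely many, are totally inaccessible for standard investors. We prove that their dates can be made predictable, on an extended probability space and without destroying the semimartingale property, if and only if the jump compensator satisfies an explicit balance condition. If it fails, every such insider makes unbounded profits, even when short selling and borrowing are forbidden. If it holds, we introduce a split market, in which the summable part of the jumps is traded separately, with no extra information. Suppose that this market has no unbounded profit. Then, for every utility function with asymptotic elasticity below one and finite value, the least value over all these enlargements is the value of the split market. The minimum is attained by an initial enlargement with countably many default barriers, chosen according to the utility. In particular, for one Lévy asset whose upward and downward jumps both have infinite variation, all jump dates can be disclosed in such a way that the gain is exactly zero.

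## 1 Introduction

A basic question in the theory of insider trading is how much a piece of private information is worth to an investor who maximizes expected utility. For the initial knowledge of a random variable, it has been studied by Amendinger, Becherer and Schweizer [3] and, when the information creates arbitrage, by Chau, Cosso and Fontana [7]. The viability of the insider's market is analysed by Acciaio, Fontana and Kardaras [2]. These results on initial enlargement rest on Jacod's density hypothesis [12]. Relative to the market filtration, that hypothesis keeps totally inaccessible times totally inaccessible. It therefore excludes one of the most natural kinds of inside information in credit risk: knowing when a default will happen.

Hillairet and Jiao [11] consider such an insider in the counterparty risk model of Jiao and Pham [14]. There is one default, which occurs when a hazard process reaches a barrier known to the insider, and the asset then loses part of its value. They show that the gain is infinite unless short selling is limited, and they solve the problem under such a limit. In a Merton jump diffusion, Ernst and Rogers [10] and Ernst and Mostovyi [9] treat an investor who knows the date of the next jump. In all these models the insider holds one position between the jumps and another at the jumps. Bank and Körber [4] model warnings of jumps in a Lévy market by a Meyer σ-field, assuming that the conditional mean of the jump given the signal is integrable; see also [1]. In each of these works, the dynamics and the signal are specified in advance.

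This paper asks what the knowledge of the dates is worth by itself, in a general semimartingale market, and when position limits can contain it. Many filtrations make a given set of dates predictable. They may all reveal something else as well: when there are infinitely many jumps, the place of a date in a list says something about the size of the jump. We give an example in which one list preserves the martingale property of the price, while another list of the same dates destroys even the semimartingale property. We therefore minimize the insider's value over all filtrations in which the dates are predictable and prices remain semimartingales.

We first show that such a filtration exists if and only if the jumps are *balanced*, an explicit condition on their compensator. Otherwise the remedy of [11] fails, and even a complete ban on short selling and borrowing leaves every insider with unbounded profits.

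Our main result identifies the minimum in the balanced case. Every insider can trade the summable part of the jumps as a separate asset, and we call the resulting market the *split market*. When it has no unbounded profit, and under the usual conditions on the utility, we construct an insider who can do no better. Her information has the form used in [11], with countably many barriers known at time zero. The barriers depend on the optimization problem; for an insider whose information is prescribed, the result is a lower bound. We also characterize the claims that all insiders can superhedge, and the markets in which the dates can be disclosed without creating arbitrage.

From the point of view of the method, the main step is to turn the Lagrange multipliers of the split market into an information structure. We sort the jumps at random into countably many lists, so that the mean deflated jump in each list is proportional to the multiplier. The sorting is in the spirit of the Lévy–Steinitz rearrangement theorem. Rearrangements of jumps, and the σ-localized sum of jumps that we use, appear in Černý and Ruf [6]. Each list is then disclosed through its total hazards, whose exponential law goes back to Meyer [19] and Norros [20].

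Section 2 describes the market, the insider's information and the balance condition. Section 3 sets out the optimization problems and shows that balance is necessary. Section 4 constructs the barriers and proves the main results. Section 5 gives illustrations.

## 2 Default model and information

Let $(\Omega,\mathcal G_T,\mathbb P)$ carry a filtration $\mathbb G=(\mathcal G_t)_{t\le T}$ satisfying the usual conditions, with $T<\infty$ and $\mathcal G_0$ trivial. It represents the information of a standard investor. There is a bond equal to $1$, and there are $d$ risky assets $S^i=\mathcal E(R^i)$, where $R$ is a semimartingale with $R_0=0$ and $\Delta R^i>-1$.

We refer to [13] for stochastic calculus. We write $\xi\cdot x$ for the scalar product, $\theta\bullet R$ for integrals with respect to a process, and $W*\mu$ for integrals with respect to a random measure. The *drift* of a special semimartingale is its predictable part of finite variation.

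• *The default model*

Let $D^1,\dots,D^m$ be disjoint subsets of $\{\Delta R\neq0\}$, each a countable union of graphs of totally inaccessible stopping times. We think of $D^j$ as the credit events of the $j$-th counterparty or sector, but the jumps may have any sign and may be dense in time. Let $D^0$ be the set of the remaining jumps. In [11], $d=m=1$ and $D^1$ is the graph of a single default time.

For $0\le j\le m$, let $\mu^j$ be the jump measure of $R$ restricted to $D^j$, with compensator
$$\nu^j(dt,dx)=K^j_t(dx)\,dA_t,\qquad \int(1\wedge|x|^2)\,K^j_t(dx)<\infty .$$
Here $K^j$ is a predictable kernel on $(-1,\infty)^d\setminus\{0\}$, and $A$ is a predictable increasing process dominating the characteristics of $R$ [13, II.2.9]. Thus $1_\Gamma\bullet A=0$ implies $1_\Gamma\bullet R=0$ for predictable $\Gamma$. For $j\ge1$ we take $K^j=0$ on $\{\Delta A>0\}$.

The abbreviation "a.e." refers to the σ-finite measure $\mathbb P\otimes dA$ on the predictable σ-field $\mathcal P$. A null set almost surely contains no jump of $R$. We shall use the von Neumann–Aumann selection theorem: if $\Theta$ is a standard Borel space, a set in $\mathcal P\otimes\mathcal B(\Theta)$ has a predictable selection a.e. on the set where its sections are nonempty.

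• *Information of the insider*

The insider may use additional randomness, so we allow extensions of the probability space. All objects defined above are lifted to the extension.

**Definition 2.1.** An *insider filtration* is a filtration $\mathbb H\supset\mathbb G$ on an extension, satisfying the usual conditions, in which each of $D^1,\dots,D^m$ is a countable union of graphs of predictable times. It is *regular* if $R$ is an $\mathbb H$-semimartingale.

A *barrier filtration* is the usual augmentation of $\mathcal G_t\vee\sigma(L_n,n\ge1)$ on $\Omega\times[0,1]^{\mathbb N}$, where the $L_n$ are positive random variables and each of $D^1,\dots,D^m$ is a union of graphs of some of the times
$$\tau_n=\inf\{t\le T:\Lambda^n_t\ge L_n\}.\tag{2.1}$$
The processes $\Lambda^n$ are required to be continuous, increasing, $\mathbb G$-adapted and null at $0$.

A probability on $\Omega$ is extended to $\Omega\times[0,1]^{\mathbb N}$ by taking its product with Lebesgue measure. The time (2.1) is the first zero of the continuous $\mathbb H$-adapted process $\Lambda^n-L_n$, so it is predictable. Hence every barrier filtration is an insider filtration.

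• *Balanced jumps*

Put $h(x)=x1_{|x|\le1}$ and, for $j\ge1$,
$$N^j_t=\Big\{\xi\in\mathbb R^d:\int|\xi\cdot h|\,dK^j_t<\infty\Big\}.$$
This is the linear space of portfolios whose jumps on $D^j$ are summable, in the infinitesimal sense. Let $\Pi^j_t$ be the orthogonal projection onto it.

**Definition 2.2.** The market is *balanced* if, for $j=1,\dots,m$:

**(B1)** a.e., for every $\xi\in\mathbb R^d$, the integrals $\int(\xi\cdot h)^+dK^j_t$ and $\int(\xi\cdot h)^-dK^j_t$ are both finite or both infinite;

**(B2)** $\int_0^T\big|\int\Pi^j_th\,dK^j_t\big|\,dA_t<\infty$ almost surely.

Both conditions hold if the jumps on the sets $D^j$ are absolutely summable, and in particular if there are finitely many defaults.

**Lemma 2.3.** *The processes $\Pi^j$ are predictable. In a balanced market,*
$$Z^j=(\Pi^jh)*(\mu^j-\nu^j)+\Big(\int\Pi^jh\,dK^j\Big)\bullet A+(\Pi^j(x-h))*\mu^j$$
*is a $\mathbb G$-semimartingale. If $\int|\Pi^jh|\,dK^j$ is bounded on a predictable set $\Gamma$, then*
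$$1_\Gamma\bullet Z^j=(1_\Gamma\Pi^jx)*\mu^j,\tag{2.2}$$
*and this sum converges absolutely. The spaces $N^j$, the balance property and the processes $Z^j$ are invariant under an equivalent change of probability.*

PROOF: We drop the index $j$. For $z\in\mathbb R^d$,
$$\operatorname{dist}(z,N_t)^2=\lim_{\varepsilon\downarrow0}\ \sup_n\ \inf_{\xi\text{ rational}}\Big\{|\xi-z|^2+\varepsilon\int_{|x|>1/n}|\xi\cdot h|\,dK_t\Big\}.$$
Indeed, the functions of $\xi$ are continuous, increasing in $n$ and uniformly coercive, so the supremum commutes with the minimum over $\mathbb R^d$. Polarization shows that $\Pi$ is predictable. The three terms of $Z$ are well defined, the second by (B2). On $\Gamma$ the compensated integral splits into its two parts, which gives (2.2).

Apply Girsanov's theorem [13, III.3.24] to $h*(\mu-\nu)+(x-h)*\mu$, whose jump measure is $\mu$. Under an equivalent probability the compensator of $\mu$ is $\beta\nu$, with $\beta>0$ and $(|h|\,|\beta-1|)*\nu_T<\infty$. Hence $N$, (B1) and (B2) are unchanged. The sets on which (2.2) holds under both probabilities exhaust $\Omega\times[0,T]$, so $Z$ is unchanged too. □

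## 3 Insider's optimization problem

### 3.1 Strategies and wealth processes

The proportions of wealth invested in the risky assets must lie in a closed convex polyhedron $C\subset\mathbb R^d$. We assume that $C$ contains $0$ and the basis vectors $e_1,\dots,e_d$, hence the simplex of long-only portfolios. Examples are $C=\mathbb R^d$ and the short selling limit $C=[-\delta,\infty)^d$.

For a regular insider filtration $\mathbb H$, let $\mathcal X(\mathbb H)$ be the set of wealth processes $\mathcal E(\theta\bullet R)$, where $\theta$ is $\mathbb H$-predictable, $R$-integrable and $C$-valued, with $1+\theta\cdot\Delta R>0$. The set $\mathcal X(\mathbb G)$ of the standard investor is defined in the same way.

In a balanced market we also consider the *split market*. A split strategy is a $\mathbb G$-predictable process $\pi=(\pi^0,\dots,\pi^m)$ with values in $C^{m+1}$ such that
$$\pi^j-\pi^0\in N^j\quad(j\ge1),\qquad 1+\pi^j\cdot\Delta R>0\ \text{ on }D^j\quad(j\ge0),$$
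and such that the return
$$G^\pi=\pi^0\bullet R+\sum_{j=1}^m(\pi^j-\pi^0)\bullet Z^j\tag{3.1}$$
exists as a vector integral with respect to $(R,Z^1,\dots,Z^m)$. Note that $\Delta G^\pi=\pi^j\cdot\Delta R$ on $D^j$. Let $\mathcal X^\sharp$ be the set of processes $\mathcal E(G^\pi)$.

The split market is an ordinary constrained market in the filtration $\mathbb G$. An insider imitates $\pi$ by holding
$$\theta^\pi=\pi^0+\sum_{j=1}^m1_{D^j}(\pi^j-\pi^0).\tag{3.2}$$

All these sets of wealth processes are convex and contain $1$. If a strategy is replaced by $0$ where its norm exceeds $n$, the resulting wealth converges to the original one, uniformly in probability, as $n\to\infty$.

Let $\mathcal C(\mathbb H)$ be the closure in probability of the set of nonnegative random variables dominated by some $X_T$ with $X\in\mathcal X(\mathbb H)$. Define $\mathcal C^\sharp$ from $\mathcal X^\sharp$ in the same way. A market satisfies NUPBR (no unbounded profit with bounded risk) if the corresponding set is bounded in probability. This is automatic when $C$ is bounded, because $\mathcal E(G)\le e^G$ and the integrals of uniformly bounded strategies are bounded in probability.

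### 3.2 The optimization problem

Let $U$ be strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We normalize it so that $U(\infty)>0$, and we assume the asymptotic elasticity condition $\limsup_{x\to\infty}xU'(x)/U(x)<1$. For $x>0$, set
$$V^{\mathbb H}(x)=\sup_{X\in\mathcal X(\mathbb H)}\mathbb E[U(xX_T)],\qquad V^\sharp(x)=\sup_{X\in\mathcal X^\sharp}\mathbb E[U(xX_T)].$$
An expectation is $-\infty$ by convention if the negative part is not integrable. Our problem is to compute
$$\inf\{V^{\mathbb H}(x):\ \mathbb H\text{ a regular insider filtration}\}.\tag{3.3}$$
The difference between (3.3) and $V^{\mathbb G}(x)$ is the least gain from knowing the dates.

The suprema are unchanged if $X_T$ is allowed to range over $\mathcal C(\mathbb H)$ or $\mathcal C^\sharp$. Indeed, for $g$ in one of these sets there are wealth processes with $\liminf X^n_T\ge g$. Fatou's lemma and concavity give
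$$\liminf_n\mathbb E\big[U\big(x((1-\varepsilon)X^n_T+\varepsilon)\big)\big]\ge(1-\varepsilon)\mathbb E[U(xg)]+\varepsilon U(x),$$
and we let $\varepsilon\downarrow0$.

Given $\mathbb Q\sim\mathbb P$, a *$\mathbb Q$-numéraire* of a set $\mathcal X$ of wealth processes is an element $\hat X\in\mathcal X$ such that $X/\hat X$ is a $\mathbb Q$-supermartingale for all $X\in\mathcal X$. We shall use three known results.

**(R1)** (Kardaras and Platen [17].) Consider nonnegative càdlàg adapted prices. If the terminal wealths of simple strategies with unit capital, no short selling and no borrowing are bounded in probability, then the prices are semimartingales.

**(R2)** (Karatzas and Kardaras [16, Theorem 4.12].) Consider semimartingale returns with jumps larger than $-1$, and predictable closed convex constraints on the proportions that contain the null investments. Under NUPBR there is a numéraire.

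**(R3)** (Kramkov and Schachermayer [18, Theorem 3.2], with the bipolar theorem [5].) Let $\mathcal C\subset L^0_+$ be convex, solid, closed and bounded in probability, with $1\in\mathcal C$. If $\sup_{g\in\mathcal C}\mathbb E[U(xg)]<\infty$, the supremum is attained at some $\hat g>0$, and
$$\mathbb E[gU'(x\hat g)]\le\mathbb E[\hat gU'(x\hat g)]<\infty\qquad\text{for all }g\in\mathcal C.$$

A nontrivial $\mathcal H_0$ causes no difficulty in quoting results: one adds a preliminary period with trivial filtration and constant prices.

Result (R2) applies to the split market. The constraint set is a polyhedron containing $0$, so adding the space of null investments to it gives a closed set. By measurable selection this does not change the wealth processes. Moreover, the invertible linear change of assets that replaces the coordinate $Z^{j,i}$ by $(R^1+\dots+R^d+Z^{j,i})/(2d)$ makes all jumps larger than $-1$. Thus, under NUPBR, $\mathcal X^\sharp$ has a $\mathbb Q$-numéraire for every $\mathbb Q\sim\mathbb P$.

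### 3.3 The necessity of balanced jumps

**Proposition 3.1.** *Let $\mathbb H$ be a regular insider filtration. Then the market is balanced and $Z^j=(1_{D^j}\Pi^j)\bullet R$. For every bounded split strategy, $G^\pi=\theta^\pi\bullet R$. Consequently $\mathcal C^\sharp\subset\mathcal C(\mathbb H)$ and $V^\sharp\le V^{\mathbb H}$.*

PROOF: Fix $j\ge1$ and drop it from the notation. Let $(\sigma_n)$ be $\mathbb H$-predictable times with disjoint graphs whose union is $D$, and put $R'=R-(x-h)*\mu$. For $\mathbb G$-predictable $\xi$ with $|\xi|\le1$, dominated convergence for stochastic integrals in $\mathbb H$ gives
$$\sum_{n\le l}\xi_{\sigma_n}\cdot h(\Delta R_{\sigma_n})1_{\sigma_n\le T}\ \xrightarrow[l\to\infty]{}\ (\xi1_D)\bullet R'_T\quad\text{in probability.}\tag{3.4}$$
As $\xi$ varies, these limits form a set that is bounded in probability.

Suppose that (B1) fails. By selection and truncation there is such a $\xi$ for which $\int(\xi\cdot h)^-dK$ is bounded, while $\int(\xi\cdot h)^+dK=\infty$ on a non-null set. Then $(\xi\cdot h)^-*\mu_T<\infty$ a.s., so (3.4) gives $(\xi\cdot h)^+*\mu_T<\infty$ a.s. This increasing process has bounded jumps, hence a finite compensator. This is a contradiction.

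For (B2), let $v=\int\Pi h\,dK$, $\Gamma_n=\{\int|\Pi h|\,dK\le n\}$ and $\xi^n=1_{\Gamma_n}v/|v|$, with $0/0=0$. Then
$$(|v|1_{\Gamma_n})\bullet A_T=(\xi^n\cdot h)*\mu_T-(\xi^n\cdot h)*(\mu-\nu)_T .$$
The first term on the right is bounded in probability by (3.4). So is the second, by Lenglart's inequality, since its predictable bracket is at most $|h|^2*\nu_T$. Letting $n\to\infty$ proves (B2).

By (2.2) and dominated convergence, $1_{\Gamma_n}\bullet Z=(1_{\Gamma_n}1_D\Pi)\bullet R$. Letting $n\to\infty$ identifies $Z$. Integrals of bounded $\mathbb G$-predictable processes are the same in both filtrations, so $G^\pi=\theta^\pi\bullet R$ for bounded $\pi$. The last assertions follow by truncating the strategies. □

**Corollary 3.2.** *Suppose that the market is not balanced, and let $\mathbb H$ be any insider filtration. The terminal wealths of simple $\mathbb H$-strategies with unit capital, no short selling and no borrowing are unbounded in probability. If $U(\infty)=\infty$, the supremum of their expected utilities is infinite.*

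PROOF: If they were bounded, (R1) would make $S$, and hence $R$, an $\mathbb H$-semimartingale. This contradicts Proposition 3.1. For the last assertion, keep half of the capital in the bond. □

## 4 Solving the optimization problem

We now show that the necessary condition and the lower bound of Proposition 3.1 are both exact.

**Theorem 4.1.** *A regular insider filtration exists if and only if the market is balanced. It can then be chosen to be a barrier filtration.*

**Theorem 4.2.** *Suppose that the market is balanced and that the split market satisfies NUPBR.*

1. *Let $U$ be as in Section 3.2, and let $V^\sharp(x)<\infty$. Then*
$$\min\{V^{\mathbb H}(x):\ \mathbb H\text{ a regular insider filtration}\}=V^\sharp(x).$$
*The minimum is attained by a barrier filtration, which may depend on $U$, $x$ and $C$. The split problem has an optimal strategy $\hat\pi$, and $\theta^{\hat\pi}$ is optimal for this insider.*
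2. *A nonnegative $\mathcal G_T$-measurable claim belongs to $\mathcal C(\mathbb H)$ for every regular insider filtration $\mathbb H$ if and only if it belongs to $\mathcal C^\sharp$.*

The proofs are completed in Section 4.4. We first compute the effect of disclosing the dates in given lists, and then choose the lists.

### 4.1 Enlargement by infinitely many barriers

**Lemma 4.3.** *Let $\tilde{\mathbb G}$ satisfy the usual conditions, and let $\tau_n$ be totally inaccessible stopping times with values in $(0,T]\cup\{\infty\}$ and disjoint graphs. Let $\Lambda^n$ be the compensator of $\chi^n_t=1_{\tau_n\le t}$. Take independent standard exponential variables $\zeta_n$, independent of $\tilde{\mathcal G}_T$, and put*
$$L_n=\Lambda^n_T+\zeta_n1_{\tau_n=\infty}.$$
*Let $\mathbb H$ be the usual augmentation of $\tilde{\mathcal G}_t\vee\sigma(L_n,n\ge1)$.*

1. *The $L_n$ are independent standard exponential variables, and $\tau_n=\inf\{t\le T:\Lambda^n_t\ge L_n\}$.*
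2. *A $\tilde{\mathbb G}$-local martingale $M$ such that $\mathbb E[\Delta M_{\tau_n}\mid\tilde{\mathcal G}_{\tau_n-}]=0$ on $\{\tau_n\le T\}$ for every $n$ is an $\mathbb H$-local martingale.*
3. *For bounded $\tilde{\mathcal G}_{\tau_n}$-measurable $\eta$, we have $\mathbb E[\eta\mid\mathcal H_{\tau_n-}]=\mathbb E[\eta\mid\tilde{\mathcal G}_{\tau_n-}]$ on $\{\tau_n\le T\}$.*

PROOF: Take $r_n\ge0$, all but finitely many equal to zero. The $\Lambda^n$ are continuous and the graphs are disjoint, so
$$\Psi=\mathcal E\Big(\sum_nr_n(\chi^n-\Lambda^n)\Big)=\prod_n(1+r_n)^{\chi^n}e^{-r_n\Lambda^n}$$
is a bounded martingale of finite variation. Integrating out the $\zeta_n$ gives
$$\mathbb E\big[e^{-\sum r_nL_n}\mid\tilde{\mathcal G}_T\big]=\Psi_T\prod_n(1+r_n)^{-1}.\tag{4.1}$$
Taking expectations identifies the law of $(L_n)$.

For rational $q$, the predictable set $\{t>q:\Lambda^n_t=\Lambda^n_q\}$ is not charged by $d\Lambda^n$, so it almost surely does not contain $\tau_n$. Thus $\Lambda^n_t<L_n$ for $t<\tau_n$, while $\Lambda^n_{\tau_n}=L_n$ if $\tau_n\le T$. This proves (1), and shows that $\tau_n$ is $\mathbb H$-predictable.

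In (2), the hypothesis is preserved by stopping, so we may assume that $\sup_t|M_t|$ is integrable. The bracket
$$[M,\Psi]=\sum_nr_n\Psi_{\tau_n-}\Delta M_{\tau_n}\chi^n$$
is a martingale by the hypothesis, so $M\Psi$ is a martingale. For $s<t$ and $E\in\tilde{\mathcal G}_s$, (4.1) now gives
$$\mathbb E\big[(M_t-M_s)1_Ee^{-\sum r_nL_n}\big]=\mathbb E\big[(M_t\Psi_t-M_s\Psi_s)1_E\big]\prod_n(1+r_n)^{-1}=0.$$
By the monotone class theorem, $M$ is a martingale for $\tilde{\mathcal G}_t\vee\sigma(L_n,n\ge1)$. By right continuity it is an $\mathbb H$-martingale.

For (3), apply (2) to $(\eta-\mathbb E[\eta\mid\tilde{\mathcal G}_{\tau_n-}])\chi^n$. The jump of this bounded $\mathbb H$-martingale at the predictable time $\tau_n$ has zero conditional mean given $\mathcal H_{\tau_n-}$. □

**Proposition 4.4.** *For $1\le j\le m$ and $k\ge1$, let $w^{j,k}_t(x)>0$ be predictable functions with*
$$\sum_kw^{j,k}=1,\qquad\lambda^{j,k}:=\int w^{j,k}\,dK^j<\infty\quad\text{a.e.}$$
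*There are a barrier filtration $\mathbb H$ and partitions $D^j=\bigcup_kD^{j,k}$ with the following properties.*

(a) *Let $Y$ be a special $\mathbb G$-semimartingale with drift $B$. Suppose that $\Delta Y=\Phi^j(\Delta R)$ on $D^j$ for $j\ge1$, with $\Phi^j$ predictable. Suppose also that the integrals $c^{j,k}=\int\Phi^jw^{j,k}dK^j$ converge absolutely a.e., and that $\sum_{j,k}|c^{j,k}|\bullet A_T<\infty$. Then*
$$Y=M+B-\sum_{j,k}c^{j,k}\bullet A+\sum_{j,k}\ \sum_{s\in D^{j,k},\,s\le\cdot}\frac{c^{j,k}_s}{\lambda^{j,k}_s},\tag{4.2}$$
*where $M$ is an $\mathbb H$-local martingale and the last sum converges absolutely.*

(b) *Let $\theta$ be $\mathbb H$-predictable with $1+\theta\cdot\Delta R>0$. Almost surely, the equality $K^j_t(\{x:1+\theta_t\cdot x<0\})=0$ holds for $dA$-almost every $t$ if $j=0$, and for every $t\in D^j$ if $j\ge1$.*

PROOF: *The lists.* Exhaust $D^1\cup\dots\cup D^m$ by $\mathbb G$-stopping times $\rho_n$ with disjoint graphs, each graph contained in a single $D^j$. Let $u_n$ be independent uniform variables, independent of $\mathcal G_T$. Using $u_n$, give $\rho_n$ the label $\kappa_n=k$ with conditional probability $w^{j,k}_{\rho_n}(\Delta R_{\rho_n})$. Let $D^{j,k}$ be the set of dates in $D^j$ with label $k$. Let $\tilde{\mathbb G}$ be the usual augmentation of the filtration generated by $\mathbb G$ and the processes $\kappa_n1_{\rho_n\le t}$.

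By independence, every $\mathbb G$-martingale is a $\tilde{\mathbb G}$-martingale. If $W\ge0$ is a $\tilde{\mathbb G}$-predictable function, then $W(\rho_n,\Delta R_{\rho_n})$ is measurable with respect to $\mathcal G_T\vee\sigma(u_l,l\ne n)$, since $u_n$ is not observed before $\rho_n$. Integrating out $u_n$ and summing over $n$ shows that the restriction of $\mu^j$ to $D^{j,k}$ has $\tilde{\mathbb G}$-compensator $w^{j,k}\nu^j$.

*The barriers.* Fix $j$, $k$ and an integer $l\ge1$. The counting process of the dates in $D^{j,k}\cap\{l-1<\lambda^{j,k}\le l\}$ has compensator
$$\Lambda=\big(\lambda^{j,k}1_{l-1<\lambda^{j,k}\le l}\big)\bullet A,$$
which is finite, continuous and $\mathbb G$-adapted. There are therefore finitely many such dates. Denote them in increasing order by $\tau_1,\tau_2,\dots$, with $\tau_0=0$ and the value $\infty$ once they are exhausted. The compensator of $1_{\tau_i\le t}$ is $\Lambda_{t\wedge\tau_i}-\Lambda_{t\wedge\tau_{i-1}}$.

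The graph of $\tau=\tau_i$ is the intersection of $D^{j,k}$ with a $\tilde{\mathbb G}$-predictable set. The compensation formula then gives
$$\mathbb P(\Delta R_\tau\in dx\mid\tilde{\mathcal G}_{\tau-})=\frac{w^{j,k}_\tau(x)\,K^j_\tau(dx)}{\lambda^{j,k}_\tau}\quad\text{on }\{\tau\le T\}.\tag{4.3}$$

Apply Lemma 4.3 to the family of all these times, indexed by $(j,k,l,i)$, and let $\mathbb H$ be the resulting filtration. For fixed $(j,k,l)$, part (1) of the lemma gives
$$\tau_i=\inf\{t\le T:\Lambda_t\ge L_1+\dots+L_i\}.$$
So the labels observed up to time $t$ can be recovered from $\mathcal G_t$ and the barriers. Hence $\mathbb H$ is the initial enlargement of $\mathbb G$ by these partial sums, and it is a barrier filtration.

*Proof of* (a). The variation of the last sum in (4.2) has the finite $\tilde{\mathbb G}$-compensator $\sum|c^{j,k}|\bullet A$. The sum thus converges absolutely and has compensator $\sum c^{j,k}\bullet A$. The process $M$ defined by (4.2) is therefore a $\tilde{\mathbb G}$-local martingale. Predictable processes do not jump at the totally inaccessible times $\tau$ above, so
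$$\Delta M_\tau=\Phi^j_\tau(\Delta R_\tau)-c^{j,k}_\tau/\lambda^{j,k}_\tau .$$
This has zero conditional mean by (4.3), and Lemma 4.3(2) applies.

*Proof of* (b). Apply (a) to $f*\mu^0$, where $f$ is bounded, Borel and zero near the origin. Here $\Phi^j=0$, so $\nu^0$ is still the compensator of $\mu^0$ in $\mathbb H$. Since $1_{\{1+\theta\cdot x<0\}}*\mu^0=0$, the assertion for $j=0$ follows.

For $j\ge1$, Lemma 4.3(3) shows that (4.3) remains true when we condition on $\mathcal H_{\tau-}$. The variable $\theta_\tau$ is $\mathcal H_{\tau-}$-measurable and $w^{j,k}>0$. Hence $1+\theta_\tau\cdot x>0$ for $K^j_\tau$-almost every $x$. □

### 4.2 The choice of the lists

The next lemma shows that, in the directions where the jumps are not summable, their total mean can be given any value.

**Lemma 4.5.** *Let $K$ be a predictable kernel on $\mathbb R^d\setminus\{0\}$ and $c$ a predictable $\mathbb R^d$-valued process. Suppose that a.e. $\int(|x|^2\wedge|x|)\,dK<\infty$ and, for every $\xi$, either*
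$$\int(\xi\cdot x)^+dK=\int(\xi\cdot x)^-dK=\infty,$$
*or $\xi\cdot x$ is $K$-integrable with integral $\xi\cdot c$. Then there are predictable functions $w^k>0$, $k\ge1$, with $\sum_kw^k=1$ and*
$$\int(1+|x|)\,w^k\,dK<\infty,\qquad\int x\,w^k\,dK=2^{-k}c\quad\text{a.e.}$$

PROOF: We first construct, for a given integer $k\ge1$, a predictable function $\varphi$ such that
$$0<\varphi\le\tfrac34,\qquad\varphi\ge\tfrac14\text{ on }\{|x|\ge1/k\},\qquad\int(1+|x|)\varphi\,dK<\infty,\qquad\int x\varphi\,dK=\tfrac c2 .\tag{4.4}$$

Fix $(\omega,t)$. Let $\mathcal S$ be the linear span of the support of $K$, and let $N$ be the space of $\xi\in\mathcal S$ for which $\xi\cdot x$ is integrable. The hypothesis, applied to $\xi\perp\mathcal S$, gives $c\in\mathcal S$.

Enumerate as $(O_l)$ the finite unions of dyadic cubes whose closures avoid $0$, including the empty union. Let $\mathcal Z\subset\mathcal S$ be the convex hull of the vectors $\int_{O_l}x\,dK$. Each half-space $\{\xi\cdot x>0\}$ is an increasing union of sets $O_l$, so
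$$\sup_{z\in\mathcal Z}\xi\cdot z=\int(\xi\cdot x)^+dK.$$
By separation in finite dimension, a point $z\in\mathcal S$ belongs to $\mathcal Z$ as soon as
$$\xi\cdot z<\int(\xi\cdot x)^+dK\quad\text{for every unit vector }\xi\in\mathcal S.\tag{4.5}$$

Put $\varphi_n(x)=\frac14(1\wedge n^2|x|^2)$ and $z_n=c-2\int x\varphi_n\,dK\in\mathcal S$. For $\xi\notin N$, the right side of (4.5) is infinite. Uniformly over unit vectors $\xi\in N$,
$$\int(\xi\cdot x)^+dK-\xi\cdot z_n\ \longrightarrow\ \frac12\int|\xi\cdot x|\,dK .$$
The limit is a norm on $N$, so it is bounded away from zero on the unit sphere. Thus $z_n\in\mathcal Z$ for some $n\ge k$. Write $z_n=\int x\psi\,dK$, where $\psi$ is a finite convex combination of the functions $1_{O_l}$. Then $\varphi=\varphi_n+\psi/2$ satisfies (4.4).

The integer $n$ and the coefficients of $\psi$ range over a standard Borel space, and the last equation in (4.4) is jointly measurable. They can therefore be selected predictably.

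Since $\frac14\le1-\varphi\le1$, the pair $((1-\varphi)K,\,c/2)$ again satisfies the hypotheses. Repeat the construction with $k=1,2,\dots$, each time on the remaining kernel, to obtain functions $\varphi^{(k)}$. Set
$$w^k=\varphi^{(k)}\prod_{i<k}(1-\varphi^{(i)}).$$
These functions are positive and have the required integrals. For $x\ne0$ we have $\varphi^{(i)}(x)\ge\frac14$ for all large $i$. The product therefore tends to zero, and $\sum_kw^k(x)=1$. On the exceptional null set we take $w^k=2^{-k}$. □

### 4.3 The numéraire portfolio of the insider

**Theorem 4.6.** *Suppose that the market is balanced. Let $\mathbb Q\sim\mathbb P$, and let $\hat X=\mathcal E(G^{\hat\pi})$ be a $\mathbb Q$-numéraire of $\mathcal X^\sharp$. There is a regular barrier filtration $\mathbb H$ such that $\hat X=\mathcal E(\theta^{\hat\pi}\bullet R)$ is a $\mathbb Q$-numéraire of $\mathcal X(\mathbb H)$.*

PROOF: By Lemma 2.3 we may assume that $\mathbb Q=\mathbb P$.

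*Step 1: deflated returns.* Write $1/\hat X=\mathcal E(F)$ and put $Y=R+[R,F]$. By Yor's formula, for every split strategy $\pi$,
$$\mathcal E(G^\pi)/\hat X=\mathcal E(F^\pi),\qquad F^\pi=F+G^\pi+[G^\pi,F].$$
As the stochastic logarithm of a strictly positive supermartingale, $F^\pi$ is special with nonincreasing drift. Moreover $F^{\hat\pi}=0$.

For $e\in\{0,e_1,\dots,e_d\}$, the constant strategy $(e,\dots,e)$ gives $F^\pi=F+e\cdot Y$. So $F$ and $Y$ are special. If $1_\Gamma\bullet A=0$, the integral of $1_\Gamma$ vanishes against $R$ and the $Z^j$, hence against $F$ and $Y$. The drifts of $F$ and $Y$ can therefore be written $\alpha\bullet A$ and $a\bullet A$.

On $D^j$ we have
$$\Delta Y=\Phi^j(\Delta R),\qquad\Delta F=-\hat\pi^j\cdot\Phi^j(\Delta R),\qquad\text{where }\ \Phi^j(x)=\frac{x}{1+\hat\pi^j\cdot x}.$$
The denominator is positive $K^j$-almost everywhere, a.e. For $j\ge1$, let $\tilde K^j$ be the image of $K^j$ under $\Phi^j$. Since $Y$ is special, $\int(|y|^2\wedge|y|)\,d\tilde K^j<\infty$ a.e. Since also $\Phi^j(x)=x+O(|x|^2)$ near $0$, we have for each choice of sign
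$$\int(\xi\cdot y)^\pm\,d\tilde K^j<\infty\iff\int(\xi\cdot h)^\pm\,dK^j<\infty.\tag{4.6}$$
In particular $v^j=\int\Pi^j\Phi^j\,dK^j$ is well defined.

Let $\Gamma$ be a predictable set on which $\pi$ and all the integrals $\int(|\Pi^jh|+|\Pi^j\Phi^j|)\,dK^j$ are bounded. By (2.2),
$$1_\Gamma\bullet(Z^j+[Z^j,F])=(1_\Gamma\Pi^j\Phi^j)*\mu^j .$$
Hence $1_\Gamma\bullet F^\pi$ has drift $(1_\Gamma\ell(\pi))\bullet A$, where
$$\ell(p)=\alpha+p^0\cdot a+\sum_{j=1}^m(p^j-p^0)\cdot v^j .$$
Such sets $\Gamma$ exhaust the space. So $\ell(\pi)\le0=\ell(\hat\pi)$ a.e., for every split strategy $\pi$.

*Step 2: Lagrange multipliers.* For $0\le j\le m$, put
$$C^j_t=\{p\in C:\ K^j_t(\{x:1+p\cdot x<0\})=0\}.$$
These sets are closed and convex, have measurable graphs and contain the simplex. Also $\hat\pi^j\in C^j$ a.e.

We claim that a.e. $\hat\pi$ maximizes $\ell$ over
$$\{p\in C^0\times\dots\times C^m:\ (I-\Pi^j)(p^j-p^0)=0\text{ for }j\ge1\}.\tag{4.7}$$
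Otherwise we select a predictable $p$ in (4.7) with $\ell(p)>0$ on a non-null predictable set $\Gamma$, on which we may assume that $p-\hat\pi$ is bounded. Then $\hat\pi+\frac121_\Gamma(p-\hat\pi)$ is a split strategy, and it contradicts Step 1.

The linear constraints in (4.7) hold at an interior point of $C^0\times\dots\times C^m$: take all the $p^j$ equal to an interior point of the simplex. By the Lagrange multiplier theorem [21, Theorem 28.2], there are vectors $y^j\perp N^j$ such that $\hat\pi$ maximizes $\ell(p)+\sum_{j\ge1}(p^j-p^0)\cdot y^j$ over the whole product. Put $c^j=v^j+y^j$ for $j\ge1$, and $c^0=a-\sum_{j\ge1}c^j$. The maximized function equals $\alpha+\sum_{j\ge0}p^j\cdot c^j$ and vanishes at $\hat\pi$. Therefore
$$\Pi^jc^j=v^j\quad(j\ge1),\qquad\alpha=-\sum_{j=0}^m\hat\pi^j\cdot c^j,\tag{4.8}$$
$$(p-\hat\pi^j)\cdot c^j\le0\quad\text{for all }p\in C^j,\ 0\le j\le m.\tag{4.9}$$
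It suffices to test (4.9) at the rational points of $C^j$, which are dense in $C^j$. So the $c^j$ can be selected predictably.

For $e\in\{0,e_1,\dots,e_d\}$ we have
$$\alpha+e\cdot a=\sum_{j=0}^m(e-\hat\pi^j)\cdot c^j .$$
The left side is almost surely $dA$-integrable, and every term on the right is nonpositive. So each term is integrable. Taking $e=0$, and then differences, we obtain
$$\big(|c^j|+|\hat\pi^j\cdot c^j|\big)\bullet A_T<\infty,\qquad0\le j\le m.\tag{4.10}$$

*Step 3: the filtration.* By (B1), (4.6) and (4.8), Lemma 4.5 applies to $(\tilde K^j,c^j)$ for each $j\ge1$. Compose the resulting weights with $\Phi^j$, and use the value $2^{-k}$ where $1+\hat\pi^j\cdot x\le0$. This gives weights as in Proposition 4.4, with
$$\int\Phi^jw^{j,k}\,dK^j=2^{-k}c^j .$$

Let $\mathbb H$ be the corresponding barrier filtration. By (4.10), Proposition 4.4(a) applies to $Y$ and to $F$. Both are thus $\mathbb H$-semimartingales, and so is $R=Y-[R,F]$. Hence $\mathbb H$ is regular.

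Let $\theta$ be a bounded strategy of this insider. Then $\mathcal E(\theta\bullet R)/\hat X=\mathcal E(F+\theta\bullet Y)$. By (4.2) and (4.8), the process $F+\theta\bullet Y$ is the sum of an $\mathbb H$-local martingale and of
$$\big((\theta-\hat\pi^0)\cdot c^0\big)\bullet A+\sum_{j,k}\ \sum_{s\in D^{j,k},\,s\le\cdot}\frac{2^{-k}}{\lambda^{j,k}_s}\,(\theta_s-\hat\pi^j_s)\cdot c^j_s .\tag{4.11}$$
By Proposition 4.4(b), $\theta_t\in C^0_t$ for $dA$-almost every $t$, and $\theta_t\in C^j_t$ for $t\in D^j$, $j\ge1$. So (4.9) shows that (4.11) is nonincreasing. Thus $\mathcal E(\theta\bullet R)/\hat X$ is a positive local supermartingale, hence a supermartingale. Truncation and Fatou's lemma extend this to unbounded strategies.

It remains to check that $\hat X\in\mathcal X(\mathbb H)$. Since $\hat X=1/\mathcal E(F)$, the process $G^{\hat\pi}$ is an $\mathbb H$-semimartingale. With $\Gamma_n=\{|\hat\pi|\le n\}$, Proposition 3.1 gives
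$$(1_{\Gamma_n}\theta^{\hat\pi})\bullet R=1_{\Gamma_n}\bullet G^{\hat\pi}.$$
An identity of this form, along predictable sets increasing to the whole space, implies that $\theta^{\hat\pi}$ is $R$-integrable with integral $G^{\hat\pi}$ [15, Lemma 2.2]. □

### 4.4 The least gain and the absence of arbitrage

PROOF OF THEOREM 4.1: Necessity is part of Proposition 3.1. For sufficiency, note that regularity does not involve $C$, so we may take $C$ to be the simplex. The split market then satisfies NUPBR. It has a numéraire by (R2), and Theorem 4.6 applies. □

PROOF OF THEOREM 4.2: We begin with an observation. Suppose that $\hat g\in\mathcal C^\sharp$ is strictly positive, that $\mathbb Q\sim\mathbb P$, and that
$$\mathbb E_{\mathbb Q}[g/\hat g]\le1\tag{4.12}$$
for all $g\in\mathcal C^\sharp$. Let $\hat X$ be a $\mathbb Q$-numéraire of $\mathcal X^\sharp$. Then $\mathbb E_{\mathbb Q}[\hat X_T/\hat g]\le1$ by (4.12), and $\mathbb E_{\mathbb Q}[\hat g/\hat X_T]\le1$ by Fatou's lemma. Since $z+1/z>2$ for positive $z\ne1$, we get $\hat g=\hat X_T$. By Theorem 4.6 and Fatou's lemma, there is a regular barrier filtration $\mathbb H$ such that $\hat X\in\mathcal X(\mathbb H)$ and (4.12) holds for all $g\in\mathcal C(\mathbb H)$.

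(1) Let $\hat g$ be the optimizer given by (R3) for $\mathcal C^\sharp$. Put $y=\mathbb E[\hat gU'(x\hat g)]$ and $d\mathbb Q/d\mathbb P=\hat gU'(x\hat g)/y$. Then (4.12) holds on $\mathcal C^\sharp$. Take $\mathbb H$ from the observation. For $X\in\mathcal X(\mathbb H)$, concavity gives
$$\mathbb E[U(xX_T)]\le\mathbb E[U(x\hat g)]+xy\big(\mathbb E_{\mathbb Q}[X_T/\hat g]-1\big)\le V^\sharp(x),$$
with equality for $X=\hat X$. Together with Proposition 3.1, this proves (1).

(2) One implication is in Proposition 3.1. For the other, suppose that $f$ lies in every $\mathcal C(\mathbb H)$ but not in $\mathcal C^\sharp$. These sets are convex, solid and closed, and they contain $1$. Replacing $f$ by a suitable $(1-\varepsilon)(f\wedge n)+\varepsilon$, we may assume that $f$ is bounded and bounded away from zero.

There is $\eta\in(0,1)$ such that $\mathbb P(g\le(1-\eta)f)\ge\eta$ for all $g\in\mathcal C^\sharp$. Otherwise some sequence $g_n\wedge f$ in $\mathcal C^\sharp$ would converge to $f$ in probability. Choose $q>0$ with $\eta(1-\eta)^{-q}>1$. Then
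$$\mathbb E[(f/g)^q]>1\quad\text{for all }g\in\mathcal C^\sharp.\tag{4.13}$$

Apply (R3) to the utility $1-x^{-q}$ and the set $\{\|f\|_\infty\,g/f:g\in\mathcal C^\sharp\}$. We obtain $\hat g\in\mathcal C^\sharp$ satisfying (4.12) on $\mathcal C^\sharp$, with $d\mathbb Q/d\mathbb P$ proportional to $(f/\hat g)^q$. By the observation, (4.12) also holds for $g=f$. With Jensen's inequality, this gives
$$\mathbb E[(f/\hat g)^q]^{(q+1)/q}\le\mathbb E[(f/\hat g)^{q+1}]\le\mathbb E[(f/\hat g)^q]<\infty,$$
which contradicts (4.13). □

**Corollary 4.7.**

1. *Some regular insider filtration satisfies NUPBR if and only if the market is balanced and the split market satisfies NUPBR.*
2. *Let $C=\mathbb R^d$. Some regular insider filtration admits no free lunch with vanishing risk (NFLVR) if and only if the market is balanced and $(R,Z^1,\dots,Z^m)$ satisfies NFLVR in $\mathbb G$.*
3. *Suppose that $R$ is a $\mathbb G$-local martingale. It remains a local martingale in some insider filtration if and only if, a.e.,*
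$$\int(\xi\cdot x)^+dK^j=\int(\xi\cdot x)^-dK^j\ \text{ in }[0,\infty],\qquad\text{for all }\xi\in\mathbb R^d,\ j\ge1.\tag{4.14}$$

*In each case the filtration can be chosen to be a barrier filtration.*

PROOF: Assertion (1) follows from Proposition 3.1, (R2) and Theorem 4.6.

For (2), recall from [8] that NFLVR is equivalent to the existence of an equivalent σ-martingale measure. It is also equivalent to the existence of $\mathbb Q\sim\mathbb P$ with $\mathbb E_{\mathbb Q}[X_T]\le1$ for all strictly positive wealth processes starting at $1$. Since $Z^j=\Pi^j\bullet Z^j$, the set $\mathcal X^\sharp$ consists of all such processes for $(R,Z^1,\dots,Z^m)$. Necessity then follows from Proposition 3.1. Conversely, under a σ-martingale measure of the split market the constant $1$ is a numéraire, and Theorem 4.6 applies.

For (3), note that $\int(|x|^2\wedge|x|)\,dK^j<\infty$ a.e. If (4.14) holds, apply Lemma 4.5 to $K^j$ with $c=0$, and then Proposition 4.4(a) to $Y=R$.

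Conversely, let $R$ be a local martingale in an insider filtration $\mathbb H$. The market is balanced, which gives (4.14) for $\xi\notin N^j$. With $\Gamma_n=\{\int|\Pi^jx|\,dK^j\le n\}$, the process
$$(1_{\Gamma_n}\Pi^jx)*\mu^j=(1_{\Gamma_n}1_{D^j}\Pi^j)\bullet R$$
is an $\mathbb H$-local martingale. Stopped at suitable $\mathbb G$-stopping times, it has integrable variation, so it is a martingale in $\mathbb H$ and hence in $\mathbb G$. Its $\mathbb G$-compensator vanishes. Thus $\int\Pi^jx\,dK^j=0$ a.e., which is (4.14) for $\xi\in N^j$. □

## 5 Illustrations

Throughout this section $d=m=1$.

• *A single default*

Consider the model of [11, Section 5]. Before the default, $dR=b\,dt+\sigma\,dW$ with $b\ge0$ and $\sigma>0$. The default time is exponential with parameter $\lambda$ and independent of $W$, and the asset then loses a fraction $\gamma\in(0,1)$ of its value. We take $U=\log$ and impose $C=[-\delta,\infty)$ on both agents.

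Pointwise maximization of the growth rate in the split market gives $\hat\pi^0=b/\sigma^2$ before the default, and $\hat\pi^1=-\delta$. The contributions after the default are the same for both agents. The least gain is therefore
$$\frac{1-e^{-\lambda T}}{\lambda}\Big[\frac{b^2}{2\sigma^2}+\lambda\log(1+\delta\gamma)-\max_{-\delta\le p<1/\gamma}\Big(pb-\frac{\sigma^2p^2}2+\lambda\log(1-p\gamma)\Big)\Big].$$
The same computation shows that the insider who knows the independent exponential barrier attains this minimum. Her strategy switches to $-\delta$ at the default instant only. In the arXiv version of [11] such a strategy is reached by approximation, but it is itself admissible, because the time (2.1) is predictable.

The table uses $b=0.03$, $\sigma=0.2$, $\lambda=0.3$, $\gamma=0.2$ and $T=1$. The last row is the share of initial wealth that an investor would pay for the information.

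| $\delta$ | 0 | 0.1 | 0.5 | 2 |
|---|---|---|---|---|
| least gain | 0.0097 | 0.0125 | 0.0270 | 0.0893 |
| indifference price | 0.97% | 1.24% | 2.66% | 8.55% |

• *Lévy markets*

Let $R$ be a Lévy process with Lévy measure $K\ne0$, and let $D^1$ be the set of all its jumps. Put $I^\pm=\int_{|x|\le1}x^\pm K(dx)$. There are three cases.

If both $I^+$ and $I^-$ are finite, as in the Merton, Kou and variance gamma models, the market is balanced. The split market consists of the sum of the jumps and of the remaining Brownian motion with drift, traded separately.

If exactly one of them is infinite, as in the spectrally negative log-stable model with index in $(1,2)$, the market is not balanced. By Corollary 3.2, every insider makes unbounded profits without ever selling short or borrowing.

If both are infinite, as in the normal inverse Gaussian model and the CGMY model with $1\le Y<2$, then $N^1=\{0\}$ and the split market is the original market. It satisfies NUPBR, because solvency bounds the positions on both sides. By Theorem 4.2, whenever $V^{\mathbb G}(x)<\infty$ there is an insider who foresees every jump date and gains exactly nothing, even without position limits.

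• *Two lists of the same dates*

Let $R$ be the purely discontinuous Lévy martingale with
$$K(dx)=x^{-2}\big(2\cdot1_{[-1/2,0)}(x)+1_{(0,1/4]}(x)\big)\,dx .$$
Given a partition of the jump sizes into sets $B_k$ of finite measure, disclose at time $0$ the dates of the jumps in each $B_k$. Conditionally on these lists, the sizes are independent, with laws $K(\cdot\mid B_k)$.

First take $B_k=\{2^{-k-1}<|x|\le2^{-k}\}$, $k\ge1$. For $k\ge2$ we have $K(B_k)=3\cdot2^k$ and $\int_{B_k}x\,dK=-\log2$. The sum of the conditional means of the jumps in the $k$-th list tends almost surely to $-T\log2$. If $R$ were a semimartingale for this insider, it would be special, and these means would be jumps of its drift, hence summable. So $R$ is not a semimartingale for her.

Now take $B_k=[-2^{-k},-2^{-k-1})\cup(4^{-k-1},4^{-k}]$, $k\ge1$. Then $\int_{B_k}x\,dK=0$ for every $k$. The process $R$ is the $L^2$-limit of sums of conditionally independent centred jumps, so it remains a martingale. This second insider knows the same dates as the first, yet she has no strategy with a positive expected profit.
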